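\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\title{Utilitarian Theorems without Topology:\\ How Far NM Utility and Alt's Utility Can Differ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hosoya proved that, in a semi-separable Paretian society with a connected state space and continuous utilities, the axioms of Harsanyi and Harvey make NM utility coincide with Alt's utility. We determine how much of this conclusion survives when all topological assumptions are removed, NM utilities are bounded, and Harvey's axiom is taken in its monotone form. Measure a person's error by the largest amount by which her NM utility differences reverse her comparisons of intensity. We prove that the $k$-th largest error is at most $2/(3^k-1)$ times the range of the ethical NM utility, and we construct finite societies showing that this constant is optimal for every $k$. If every individual NM utility has range one and has no gap longer than $\delta\le 1$, the worst case is $\delta\,3^{-k+O(\sqrt{k})}$. The converse half of the coincidence is much less stable: with unit ranges and additive Alt's utilities, the worst $k$-th largest error of Alt's utility as an NM utility is exactly $1/k$.
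\end{abstract}

\section{Introduction}
A utilitarian who adds up utilities must say which utilities are meant. One candidate is the NM utility function, which describes choice under risk and whose sum was justified by Harsanyi (1955). Another is the utility function of Alt (1936), which describes the intensity of improvements and whose sum was justified by Dyer and Sarin (1979) and Harvey (1999). Luce and Raiffa (1957) warned against identifying the two, and Dyer and Sarin (1982) built a theory of risk attitudes on their difference.

Hosoya (2023) showed that this difference disappears once both justifications are accepted. If the society is semi-separable, the state space is connected, and the utilities are continuous, then each person's NM utility is an Alt's utility and conversely. Fleurbaey and Mongin (2016) reached a related conclusion from an exogenous utilitarian ordering. Such arguments rest on the uniqueness of additive representations, which requires that a gain for one person can be offset exactly by a loss for another. The algebraic approach of Krantz et al.\ (1971) and Wakker (1988) dispenses with topology, but assumes these exact offsets under the name of solvability. When the states are assignments of jobs, houses, or medical treatments, there may be no exact offset at all.

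It is therefore natural to ask whether the distinction between the two utilities can be rescued by giving up the continuum. We give a quantitative answer. We keep semi-separability, the Pareto criterion, and Harsanyi's axiom, and assume that NM utilities are bounded. We use a monotone form of Harvey's axiom, which is equivalent to the original under Hosoya's assumptions. The state space is an arbitrary set.

Our main result is a lower bound with a matching example. If each of $k$ persons has NM utility differences that reverse one of her intensity comparisons by $\eta$, then the range of the ethical NM utility is at least $(3^k-1)\eta/2$ (Theorem 1). Lexicographic societies come arbitrarily close to this value (Theorem 2). Hence, exact coincidence cannot be extended to arbitrary state spaces, but it can fail noticeably only for a handful of people. For instance, if all persons have equal weights, then at most six of them have a reversal exceeding one percent of their own utility range, however large the population is.

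Two further results complete the picture. For equal weights, Theorem 3 interpolates between finite and connected state spaces: the worst error is linear in the mesh of the utility levels, and the base of the exponential is still three. Theorem 4 treats the converse direction, in which additive Alt's utilities are used to evaluate lotteries. There, the sharp rate for equal weights is $1/k$.

We are not aware of earlier bounds of this kind. Narens (1974) studied the approximation of infinite measurement structures by finite ones. Nascimento (2025) proved that Harsanyi's theorem is stable under small violations of the Pareto axiom, whereas our axioms hold exactly. On the combinatorial side, reversals involving only three states lead to sums with ternary coefficients that must all be distinct, a phenomenon that goes back to Erd\H{o}s and S\'ark\"ozy (1992); see also Proposition 4.1 of Korsky (2026). A general reversal involves four states, and the corresponding sums may coincide. The main step of our proof (Lemma 3) shows that such coincidences save no room.

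Section 2 introduces the model and the measures of error. Section 3 states the results, Section 4 examines the assumptions, and Section 5 concludes. Every proof is placed in the appendix.

\section{Preliminaries}
\subsection{Societies and Social Systems}
We follow the terminology of Hosoya (2023). Let $X$ be a nonempty set and $N=\{1,...,n\}$, where $n\ge 2$. A {\bf society} is a tuple $(\succsim_0,...,\succsim_n)$ of weak orders on $X$, where $\succsim_0$ is the ethical order. It obeys the {\bf Pareto criterion} if $x\succ_0y$ whenever $x\succsim_iy$ for all $i\in N$ and $x\succ_iy$ for some $i\in N$. It is {\bf semi-separable} if, given $x_1,...,x_n\in X$, some $x\in X$ satisfies $x\sim_ix_i$ for all $i\in N$.

A {\bf probabilistic extension} is a tuple $(\succeq_0,...,\succeq_n)$ of weak orders on the finitely supported lotteries on $X$ that agree with $\succsim_0,...,\succsim_n$ on sure outcomes. An {\bf NM utility function} of $\succeq_i$ is a function on $X$ whose expectation represents $\succeq_i$. We write $u_i^*$ for that of person $i$, and $v^*$ for the ethical one.

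A {\bf social system} is a tuple $(\ge_0,...,\ge_n)$ of weak orders on $X^2$. The statement $[x,y]\ge_i[z,w]$ means that the move from $y$ to $x$ is at least as great an improvement as the move from $w$ to $z$, and $=_i$ denotes the symmetric part of $\ge_i$. An {\bf Alt's utility function} $u_i$ satisfies
\[[x,y]\ge_i[z,w]\Leftrightarrow u_i(x)-u_i(y)\ge u_i(z)-u_i(w).\]
We write $v$ for the ethical one. The system {\bf matches} the society if $x\succsim_iy\Leftrightarrow [x,y]\ge_i[y,y]$ for $i=0,...,n$. In this case, $u_i$ and $u_i^*$ both represent $\succsim_i$, and $v$ and $v^*$ both represent $\succsim_0$.

\subsection{Utilitarian Environments}
The first axiom below is Harsanyi's, the second is Harvey's, and the third is the monotone form of the second.
\begin{enumerate}
\item[(i)] If two lotteries are indifferent under $\succeq_i$ for all $i\in N$, then they are indifferent under $\succeq_0$.
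\item[(I)] If $[x,y]=_i[z,w]$ for all $i\in N$, then $[x,y]=_0[z,w]$.
\item[(I$^+$)] If $[x,y]\ge_i[z,w]$ for all $i\in N$, then $[x,y]\ge_0[z,w]$.
\end{enumerate}
We recall what is known, in the form given in Theorems 1--3 of Hosoya (2023). Only the first statement is used in our proofs.

\vspace{12pt}
\noindent
{\bf Theorem}. Consider a society with a probabilistic extension that has NM utility functions and a matching social system that has Alt's utility functions.
\begin{enumerate}[1)]
\item (Harsanyi) Axiom (i) holds if and only if $v^*=\sum_ia_iu_i^*+b$ for some real numbers $a_1,...,a_n,b$.
\item (Harvey) Suppose that the society is semi-separable and obeys the Pareto criterion, $X$ is a connected Hausdorff space, and all the utility functions are continuous. Then, (I) holds if and only if $v=\sum_ia_iu_i+b$ with all $a_i>0$.
\item (Hosoya) Under the assumptions of 2), if (i) and (I) hold and at least two of the $u_i$ are nonconstant, then each $u_i^*$ is a positive affine transform of $u_i$.
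\end{enumerate}

Axiom (I$^+$) always implies (I), and the two are equivalent under the assumptions of 2).

By an {\bf environment}, we mean a semi-separable society obeying the Pareto criterion, together with a probabilistic extension that has bounded NM utility functions and satisfies (i), and a matching social system that has Alt's utility functions and satisfies (I$^+$).\footnote{If the NM utility functions are unbounded, our results can be applied to any nonempty set $\{x\in X\mid u_i^*(x)\in J_i\mbox{ for all }i\}$, where the $J_i$ are bounded intervals.} No topology is involved. We call an environment {\bf additive} if its Alt's utility functions have been chosen so that $v=\sum_iu_i$.

If $u_i^*$ is nonconstant, then semi-separability provides two states between which only $i$ has a strict preference, and so the Pareto criterion gives $a_i>0$ in Harsanyi's formula. Thus, we may and always do normalize the NM utility functions so that
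\[v^*=\sum_{i\in N}u_i^*.\]
We call $R_i=\sup u_i^*-\inf u_i^*$ the {\bf weight} of $i$. By semi-separability, the weights are unique up to a common factor, and $R=\sum_iR_i$ equals $\sup v^*-\inf v^*$. The case of equal weights is known as relative utilitarianism.

\subsection{Two Measures of Error}
Hosoya's conclusion has two halves. The first says that $u_i^*$ serves as an Alt's utility function. We call $(x,y,z,w)\in X^4$ a {\bf reversal} of $i$ if $[x,y]\ge_i[z,w]$ although the number
\[(u_i^*(z)-u_i^*(w))-(u_i^*(x)-u_i^*(y))\]
is positive. This number is the {\bf size} of the reversal. Let $d_i$ be the supremum of the sizes of the reversals of $i$, and let $d_i=0$ if there is none. Note that $d_i$ depends on $\ge_i$ but not on the choice of $u_i$. This matters because Alt's utility on a finite set is usually not unique up to an affine transformation.

A reversal with $x=w$ or $y=z$ compares two adjacent improvements, and we call it a {\bf midpoint reversal}. Define $m_i\le d_i$ in the same way as $d_i$, using midpoint reversals only.

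The second half says that $u_i$ serves as an NM utility function. For a given $u_i$, let $e_i$ be the supremum of
\[|u_i^*(y)-tu_i^*(x)-(1-t)u_i^*(z)|\]
over all $x,y,z\in X$ and $t\in[0,1]$ such that $u_i(y)=tu_i(x)+(1-t)u_i(z)$. This is the largest premium, in absolute value, that $i$ attaches to a binary lottery that is fair in terms of $u_i$.

We write $d_{(k)}$ for the $k$-th largest of $d_1,...,d_n$, and define $m_{(k)}$ and $e_{(k)}$ likewise. Under Hosoya's assumptions, all of these numbers vanish.

\section{Main Results}
We begin with the lower bound on the utility range that reversals require.

\vspace{12pt}
\noindent
{\bf Theorem 1}. In every environment, every set $C\subset N$ of $k\ge 1$ persons satisfies
\begin{equation}\label{main}
\sum_{i\in C}R_i\ge \frac{3^k-1}{2}\min_{i\in C}d_i.
\end{equation}
In particular, $d_{(k)}\le 2R/(3^k-1)$. Moreover, midpoint reversals satisfy
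\begin{equation}\label{budget}
\sum_{k=1}^n3^{k-1}m_{(k)}\le R.
\end{equation}

\vspace{12pt}
The next theorem shows that neither inequality can be improved.

\vspace{12pt}
\noindent
{\bf Theorem 2}. Suppose that $\eta_1\ge...\ge\eta_n\ge 0$ and $\sum_{k=1}^n3^{k-1}\eta_k<1$. Then, there is an additive environment on $X=\{0,1,2\}^n$ such that $R=1$ and $d_i=m_i=\eta_i$ for all $i\in N$. Consequently, for all $1\le k\le n$, the supremum of $d_{(k)}$ over all $n$-person environments with $R=1$ is exactly $2/(3^k-1)$.

\vspace{12pt}
To see where the number three comes from, let $n=2$, $X=\{0,1,2\}^2$, $u_1(x)=3x_1$, and $u_2(x)=x_2$. Each person regards her two steps as equally great improvements. Let the NM utilities of the three levels be
\[0,\ \eta+3,\ 3\eta+6\ \mbox{ for person 1},\qquad 0,\ 1,\ \eta+2\ \mbox{ for person 2}.\]
Both sums order $X$ lexicographically, and so we have an environment with $d_1=d_2=\eta$ and $R=4\eta+8$. The ethical order never detects the reversal of person 1, because each of her two steps exceeds the entire range of person 2. Hiding one more reversal in this way at least triples the total range. As $\eta\to\infty$, the ratio $\eta/R$ tends to $2/(3^2-1)$. Theorem 1 says that no arrangement, with any number of states, is more economical.

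In this example, the weights are unequal and the utility levels are sparse. We now remove both features. We call a set $A\subset\mathbb{R}$ {\bf $\delta$-fine} if any two of its points are joined by a finite sequence in $A$ whose steps have length at most $\delta$.

\vspace{12pt}
\noindent
{\bf Theorem 3}. Let $0<\delta\le 1$ and $1\le k\le n$. Let $\Delta$ be the supremum of $d_{(k)}$ over all $n$-person environments in which $R_i=1$ and $u_i^*(X)$ is $\delta$-fine for all $i\in N$. Then,
\[3^{-k}\delta\le\Delta\le 8(k+1)(9/2)^{\sqrt{k}}\,3^{-k}\delta.\]
The lower bound is witnessed by a finite additive environment.

\vspace{12pt}
If $X$ is connected and $u_i^*$ is continuous, then $u_i^*(X)$ is $\delta$-fine for every $\delta>0$. Hence, for equal weights, the absence of reversals in Hosoya's setting is the limiting case of Theorem 3.

Our last theorem concerns the other half of the coincidence.

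\vspace{12pt}
\noindent
{\bf Theorem 4}. Every additive environment satisfies $\sum_{i\in N}e_i\le\max_{i\in N}R_i$. Conversely, if $\gamma_1,...,\gamma_n\ge 0$ and $\sum_i\gamma_i<1$, then there is a finite additive environment with $R_i=1$ and $e_i=\gamma_i$ for all $i\in N$. Consequently, the supremum of $e_{(k)}$ over all additive $n$-person environments with unit weights is exactly $1/k$.

\vspace{12pt}
\noindent
{\bf NOTE}: With unit weights, (\ref{main}) gives $d_{(k)}\le 2k/(3^k-1)$. The right-hand side is below $10^{-2}$ for $k=7$ and below $10^{-6}$ for $k=16$. In contrast, ninety-nine persons can have $e_i>10^{-2}$ at the same time. The two halves of Hosoya's theorem thus behave very differently on finite state spaces.

\section{Discussion}
\subsection{Connectedness and Continuity}
Neither topological assumption can be deleted from Hosoya's theorem. With the discrete topology, the example of Theorem 2 violates only connectedness. If we compose each coordinate with a map from $[0,1]$ onto $\{0,1,2\}$, then we obtain an example on $[0,1]^n$ that violates only continuity.

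Nevertheless, Theorem 1 supports the informal view, expressed in Section 4.1 of Hosoya (2023), that continuity is not the real source of the coincidence. Suppose that every person has a reversal that is substantial on her own scale, say $d_i\ge\varepsilon R_i>0$. Then, (\ref{main}) with $C=N$ yields
\[\frac{\max_iR_i}{\min_iR_i}\ge\frac{\varepsilon(3^n-1)}{2n}.\]
Thus, discreteness allows substantial reversals for everybody only if the ethical order treats people with exponential inequality.

\subsection{The Form of Harvey's Axiom}
Axiom (I) speaks only of equally great improvements, and a finite set may contain no nontrivial pair of them. For this reason, (I) alone cannot give our bounds on $d_i$. Let $X=\{0,1,2\}^n$, let $u_i^*$ take the values $0,1/4,1$ and $u_i$ the values $0,3/4,1$ as functions of $x_i$, and put $v=v^*=\sum_iu_i^*$. Equal differences of $u_i$ correspond to equal differences of $u_i^*$, and so (I) holds. However, $d_i\ge 1/2$ for every $i$.

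On the other hand, (I) does control the comparisons of which it speaks. Suppose that we replace (I$^+$) by (I) in the definition of an environment, and $\ge_i$ by $=_i$ in the definition of a reversal. Then, Theorems 1--3 remain true with the same proofs. Indeed, the axiom is used only in Lemma 1, the exchanges in Lemma 2 preserve equality, and the reversals used in our examples are equalities.

\subsection{Remaining Questions}
By (\ref{budget}) and Theorem 2, the attainable vectors $(m_1,...,m_n)$ with $R=1$ are completely characterized up to closure. For general reversals, we have found the exact bound for each $d_{(k)}$ separately, but we do not know whether (\ref{budget}) holds with $d_{(k)}$ in place of $m_{(k)}$. We also do not claim that the subexponential factor in Theorem 3 is optimal.

\section{Conclusion}
We have measured how far NM utility and Alt's utility can differ in a semi-separable utilitarian environment without topology. The $k$-th largest reversal is at most the fraction $2/(3^k-1)$ of the ethical utility range, and lexicographic societies show that no smaller fraction will do. In additive environments, the errors in the opposite direction add up to at most the largest individual weight, and this is also sharp. A large society with equal weights therefore faces Hosoya's coincidence, to a close approximation and for almost all of its members, even when its states are finite in number.

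\appendix
\section{Proofs}
Sums and differences of subsets of $\mathbb{R}$ are taken elementwise, and $2A$ denotes the dilate $\{2a\mid a\in A\}$. An {\bf elementary set} is a nonempty finite union of compact intervals, and $\lambda$ denotes the Lebesgue measure. Put $D_i=u_i^*(X)-u_i^*(X)$ and $D_J=\sum_{j\in J}D_j$ for $J\subset N$, with $D_{\emptyset}=\{0\}$. These sets are symmetric and contain $0$.

\subsection{Proof of Theorem 1}
We prepare four lemmas.

\vspace{12pt}
\noindent
{\bf Lemma 1}. Let $(x,y,z,w)$ be a reversal of $i$, and put $\alpha=u_i^*(x)-u_i^*(y)$ and $\beta=u_i^*(z)-u_i^*(w)$. Then, for every $t\in D_{N\setminus\{i\}}$, the numbers $\alpha+t$ and $\beta+t$ are both positive or both negative.

\vspace{12pt}
\noindent
{\bf Proof of Lemma 1}. Write $t=\sum_{j\neq i}(u_j^*(a_j)-u_j^*(b_j))$ with $a_j,b_j\in X$. By semi-separability, there are states $x',y',z',w'$ that are indifferent for $i$ to $x,y,z,w$, respectively, and satisfy
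\[x'\sim_jz'\sim_ja_j,\qquad y'\sim_jw'\sim_jb_j\]
for all $j\neq i$. Then, $[x',y']\ge_i[z',w']$, and $[x',y']=_j[z',w']$ for $j\neq i$. By (I$^+$),
\[v(x')-v(y')\ge v(z')-v(w').\]
Since $v$ and $v^*$ represent the same order, the left-hand side has the sign of $v^*(x')-v^*(y')=\alpha+t$, and the right-hand side has the sign of $\beta+t$. Hence, $\mathrm{sgn}(\alpha+t)\ge\mathrm{sgn}(\beta+t)$. As $\alpha<\beta$, the two signs are equal and nonzero. $\blacksquare$

\vspace{12pt}
Let $C\subset N$. For each $i\in C$, fix a reversal $(x_i,y_i,z_i,w_i)$ of $i$, denote its size by $2h_i$, and put
\[p_i=\frac{u_i^*(z_i)-u_i^*(y_i)}{2},\qquad q_i=\frac{u_i^*(x_i)-u_i^*(w_i)}{2}.\]
For $T\subset C$, define
\[S_T=\sum_{i\in T}\{-p_i,p_i\}+\sum_{i\in C\setminus T}\{-q_i,q_i\},\qquad \sigma_T=\sum_{i\in T}p_i+\sum_{i\in C\setminus T}q_i\in S_T,\]
and let $B=\{\sigma_T\mid T\subset C\}$. If $C=\emptyset$, then $S_{\emptyset}=B=\{0\}$ and the following three lemmas hold trivially.

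\vspace{12pt}
\noindent
{\bf Lemma 2}. Suppose that $T\neq T'$, $s\in S_T$, $s'\in S_{T'}$, and $t\in D_{N\setminus C}$. Let $K$ be the symmetric difference of $T$ and $T'$. Then, $|s-s'+t|>\sum_{i\in K}h_i$.

\vspace{12pt}
\noindent
{\bf Proof of Lemma 2}. The quadruple $(x_i,y_i,z_i,w_i)$ is a reversal of size $2h_i$ precisely when
\[u_i(x_i)+u_i(w_i)\ge u_i(y_i)+u_i(z_i),\]
\[u_i^*(y_i)+u_i^*(z_i)-u_i^*(x_i)-u_i^*(w_i)=2h_i.\]
For this reversal, the numbers in Lemma 1 are $\alpha=p_i+q_i-h_i$ and $\beta=p_i+q_i+h_i$. The two conditions are unaffected if we exchange $x_i$ with $w_i$, or $y_i$ with $z_i$, and these exchanges change the sign of $q_i$ or $p_i$, respectively. Hence, for each of the four numbers $c=\pm p_i\pm q_i$, there is a reversal of $i$ with $(\alpha,\beta)=(c-h_i,c+h_i)$. In particular, $c\pm h_i\in D_i$.

A person $j\in C\setminus K$ contributes $0$, $\pm 2p_j$, or $\pm 2q_j$ to $s-s'$, and all of these belong to $D_j$. Therefore,
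\[s-s'+t=\sum_{i\in K}c_i+t',\]
where each $c_i$ has the form $\pm p_i\pm q_i$ and $t'\in D_{N\setminus K}$. For $\varepsilon\in\{-1,1\}^K$, consider the number $\sum_{i\in K}(c_i+\varepsilon_ih_i)+t'$. By Lemma 1, it is nonzero and keeps its sign when a single $\varepsilon_i$ is changed. Thus, its sign does not depend on $\varepsilon$. Comparing $\varepsilon=(1,...,1)$ with $\varepsilon=(-1,...,-1)$ gives the claim. $\blacksquare$

\vspace{12pt}
Lemma 2 separates the sets $S_T$ from each other, but does not prevent the sums that form a single $S_T$ from coinciding. The next lemma, which holds for arbitrary real numbers $p_i,q_i$, limits the total effect of these coincidences.

\vspace{12pt}
\noindent
{\bf Lemma 3}. For every elementary set $G$,
\[\sum_{T\subset C}\lambda(S_T+G)\ge(3/2)^{|C|}\lambda(2B+G).\]

\vspace{12pt}
\noindent
{\bf Proof of Lemma 3}. Let $H$ be an elementary set, and define
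\[\rho(t)=\lambda((H+t)\setminus H)=\frac{1}{2}\lambda((H+t)\triangle H).\]
Then, $\rho(t)\le\lambda(H)$ and $\lambda(H+\{-a,a\})=\lambda(H)+\rho(2a)$. The triangle inequality for symmetric differences gives $\rho(s-t)\le\rho(s)+\rho(t)$. Hence, for all $p,q\in\mathbb{R}$,
\begin{align*}
\lambda(H+\{-p,p\})+\lambda(H+\{-q,q\})\ge&~2\lambda(H)+\rho(2p-2q)\\
\ge&~\frac{3}{2}\bigl(\lambda(H)+\rho(2p-2q)\bigr)\\
=&~\frac{3}{2}\lambda(H+\{q-p,p-q\}).
\end{align*}
Choose $j\in C$, and let $S_T'$ be defined in the same way as $S_T$ with $C\setminus\{j\}$ in place of $C$. Pairing $T$ with $T\cup\{j\}$ and taking $H=S_T'+G$, we obtain
\[\sum_{T\subset C}\lambda(S_T+G)\ge\frac{3}{2}\sum_{T\subset C\setminus\{j\}}\lambda(S_T'+G+\{q_j-p_j,p_j-q_j\}).\]
The set $G+\{q_j-p_j,p_j-q_j\}$ is again elementary. By induction,
\[\sum_{T\subset C}\lambda(S_T+G)\ge(3/2)^{|C|}\lambda\Bigl(G+\sum_{i\in C}\{q_i-p_i,p_i-q_i\}\Bigr).\]
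Finally, $\sum_{i\in C}\{q_i-p_i,p_i-q_i\}$ is the translate of $2B$ by $-\sum_{i\in C}(p_i+q_i)$. $\blacksquare$

\vspace{12pt}
\noindent
{\bf Lemma 4}. Let $h>0$ satisfy $h\le h_i$ for all $i\in C$, and let $G$ be an elementary set with $G-G\subset D_{N\setminus C}+[-h,h]$. Put $L=\sum_{i\in C}R_i+\mathrm{diam}\,G$. Then,
\begin{equation}\label{pack}
\lambda(B+G)=2^{|C|}\lambda(G)\le L,\qquad \lambda(2B+G)\le(2/3)^{|C|}L.
\end{equation}

\vspace{12pt}
\noindent
{\bf Proof of Lemma 4}. If $S_T+G$ met $S_{T'}+G$ for some $T\neq T'$, then we would have $|s-s'+t|\le h$ for some $s\in S_T$, $s'\in S_{T'}$, and $t\in D_{N\setminus C}$, contrary to Lemma 2. Hence, the sets $S_T+G$ are pairwise disjoint. Since $|p_i|,|q_i|\le R_i/2$, all of them lie in one interval of length $L$. The first claim follows because $\sigma_T\in S_T$, and the second follows from Lemma 3. $\blacksquare$

\vspace{12pt}
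The rest of the proof consists of two steps.

\vspace{12pt}
\noindent
{\bf Step 1}. Inequality (\ref{main}) holds.

\vspace{12pt}
\noindent
{\bf Proof of Step 1}. We may assume that $\min_{i\in C}d_i>0$. Take $h$ with $0<2h<\min_{i\in C}d_i$, and choose the reversals so that $h_i\ge h$. Applying Lemma 4 to $G=[0,h/2]$, we find that
\[\lambda(2B+[0,h])=2\lambda(B+[0,h/2])=2^kh.\]
Applying it to $G=[0,h]$, we find that $2^kh\le(2/3)^k(\sum_{i\in C}R_i+h)$. Thus, $(3^k-1)h\le\sum_{i\in C}R_i$. Letting $2h$ tend to $\min_{i\in C}d_i$ gives (\ref{main}). $\blacksquare$

\vspace{12pt}
\noindent
{\bf Step 2}. Inequality (\ref{budget}) holds.

\vspace{12pt}
\noindent
{\bf Proof of Step 2}. Renumber the persons so that $m_1\ge...\ge m_n$. Let $C=\{1,...,\ell\}$ be the set of those with $m_i>0$, and put $m_{\ell+1}=0$. Fix $0<\theta<1$, and choose midpoint reversals with $2h_i\ge\theta m_i$. For each $i\in C$, one of $p_i,q_i$ is zero. Let $r_i$ be the absolute value of the other, and put $s(\varepsilon)=\sum_{i\in C}\varepsilon_ir_i$ for $\varepsilon\in\{-1,0,1\}^{\ell}$. By Lemma 2,
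\begin{equation}\label{sep}
|s(\varepsilon)-s(\varepsilon')|>h_i\quad\mbox{if exactly one of }\varepsilon_i,\varepsilon_i'\mbox{ is zero}.
\end{equation}
If two distinct vectors have the same support, then their midpoint belongs to $\{-1,0,1\}^{\ell}$ and has a strictly smaller support. Together with (\ref{sep}), this shows that $s$ is one-to-one.

Fix $k\le\ell$, and list the $3^k$ vectors supported in $\{1,...,k\}$ in increasing order of $s$. Neighbors in this list have different supports, since otherwise their midpoint would lie between them. It follows that, along the increasing list of all $3^{\ell}$ vectors, the intersection of the support with $\{1,...,k\}$ changes at least $3^k-1$ times. By (\ref{sep}), at least $3^k-1$ of the gaps between consecutive values of $s$ exceed $\theta m_k/2$.

The sum of all the gaps is $2\sum_ir_i\le R$. It also equals the integral over $\tau>0$ of the number of gaps exceeding $\tau$. Therefore,
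\[R\ge\frac{\theta}{2}\sum_{k=1}^{\ell}(3^k-1)(m_k-m_{k+1})=\theta\sum_{k=1}^{\ell}3^{k-1}m_k.\]
Letting $\theta\to 1$ proves Step 2, and hence Theorem 1. $\blacksquare$

\subsection{Proof of Theorem 2}
All of our finite additive environments are built as follows. Suppose that $X=\prod_iX_i$ is finite, that $u_i$ and $u_i^*$ depend only on $x_i$ and represent the same order, and that $v=\sum_iu_i$ and $v^*=\sum_iu_i^*$ represent the same order. Define the society by these orders, its probabilistic extension by the expectations of $v^*,u_1^*,...,u_n^*$, and the social system by the differences of $v,u_1,...,u_n$. Semi-separability follows from the product structure, and the Pareto criterion, (i), and (I$^+$) follow from additivity. Thus, we obtain an additive environment.

Define $\varepsilon>0$ by $(3^n-1)\varepsilon=1-\sum_i3^{i-1}\eta_i$. Put $L_n=0$ and $L_{i-1}=3L_i+2\varepsilon+\eta_i$, so that
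\[L_0=\sum_{i=1}^n3^{i-1}(2\varepsilon+\eta_i)=1.\]
Let $a_i=L_i+\varepsilon$. On $X=\{0,1,2\}^n$, let $u_i(x)=3^{-i}x_i$, and let $u_i^*(x)$ equal $0,a_i,2a_i+\eta_i$ when $x_i=0,1,2$, respectively. Then, $R_i=L_{i-1}-L_i$, and so $L_i=\sum_{j>i}R_j$ and $R=1$. In both profiles, each step of person $i$ exceeds the sum of the ranges of the persons $j>i$. Hence, $v$ and $v^*$ both represent the lexicographic order.

Now, $[x,y]\ge_i[z,w]$ if and only if $x_i+w_i\ge y_i+z_i$. For two levels whose sum is $0,1,2,3,4$, the sum of their NM utilities is, respectively,
\[0,\qquad a_i,\qquad 2a_i\mbox{ or }2a_i+\eta_i,\qquad 3a_i+\eta_i,\qquad 4a_i+2\eta_i.\]
Thus, a reversal occurs exactly when $\eta_i>0$, $x_i=w_i=1$, and $\{y_i,z_i\}=\{0,2\}$, and its size is $\eta_i$. Since we can take $x=w$, we have $d_i=m_i=\eta_i$.

For the last claim, take $\eta_1=...=\eta_k=\eta$, where $0<\eta<2/(3^k-1)$, and $\eta_i=0$ for $i>k$. Then, $d_{(k)}=\eta$. Theorem 1 supplies the opposite bound. $\blacksquare$

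\subsection{Proof of Theorem 3}
We use Ruzsa's triangle inequality (see Lemma 2.6 of Tao and Vu (2006)) in the following form: for elementary sets $U,V,W$,
\begin{equation}\label{ruzsa}
\lambda(U-V)\lambda(W)\le\lambda(U+W)\lambda(V+W).
\end{equation}
To verify it, let $a=b-c$ with $b\in U$ and $c\in V$. The set $(U+W)\cap(a+V+W)$ contains $b+W$, and so has measure at least $\lambda(W)$. The integral of the measure of this intersection over all $a\in\mathbb{R}$ is the right-hand side of (\ref{ruzsa}).

\vspace{12pt}
\noindent
{\bf Step 1}. In every environment considered in the theorem, $d_i\le\delta$ for all $i\in N$.

\vspace{12pt}
\noindent
{\bf Proof of Step 1}. Take a reversal of $i$, with $-1\le\alpha<\beta\le 1$ as in Lemma 1, and choose $j\neq i$. By Lemma 1, $D_j$ does not meet $[-\beta,-\alpha]$. Since $\inf D_j=-1$ and $\sup D_j=1$, the set $D_j$ has points on both sides of this interval. As the difference of two $\delta$-fine sets, $D_j$ is $\delta$-fine. Hence, $\beta-\alpha\le\delta$. $\blacksquare$

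\vspace{12pt}
\noindent
{\bf Step 2}. The upper bound holds.

\vspace{12pt}
\noindent
{\bf Proof of Step 2}. We may assume that $d_{(k)}>0$. Take $h$ with $0<2h<d_{(k)}$, and renumber the persons so that each of $1,...,k$ has a reversal of size at least $2h$. By Step 1, $h<\delta\le 1$. Put
\[r=\lceil\sqrt{k}\rceil,\qquad\ell=k-r,\qquad C=\{r+1,...,k\}.\]
We use the reversals of the persons in $C$ to define $B$, and use only the fineness for the persons $1,...,r$.

Fix $0<\theta<1$. For each $j\le r$, choose a finite set $E_j\subset u_j^*(X)$ whose diameter is at least $\theta$ and whose consecutive points are at most $\delta$ apart. Define
\[W_j=E_j+[0,h/2],\qquad H_j=E_1+...+E_j+[0,h/2].\]
Within a gap of $E_j$ of length $g\le\delta$, the set $W_j$ has measure $\min\{g,h/2\}\ge gh/(2\delta)$. Hence, $\lambda(W_j)\ge\omega$, where $\omega=\theta h/(2\delta)$. Lemma 4 applies, with $L\le k+1$, to $G=H_j$ and $G=-H_j$ for $j\le r$, and to $G=W_{j+1}-H_j$ for $j<r$.

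For $j<r$, let $U=2B-H_j$, $V=H_j$, and $W=W_{j+1}$. Since $U-V$ contains $2(B-H_j)$, (\ref{pack}) gives
\[\lambda(U-V)\ge 2^{\ell+1}\lambda(H_j),\qquad\lambda(U+W)\le(2/3)^{\ell}(k+1).\]
Moreover, $V+W=H_{j+1}\cup(H_{j+1}+h/2)$ has measure at most $2\lambda(H_{j+1})$. Putting $\kappa=3^{\ell}\omega/(k+1)$, we deduce from (\ref{ruzsa}) that
\[\kappa\le\frac{\lambda(H_{j+1})}{\lambda(H_j)}.\]
We multiply these inequalities over $j=1,...,r-1$. Since $\lambda(H_1)\ge\omega$, and $\lambda(H_r)\le 2^{-\ell}(k+1)$ by (\ref{pack}), we obtain
\[\kappa^{r-1}\le\frac{\lambda(H_r)}{\lambda(H_1)}\le\frac{(3/2)^{\ell}}{\kappa},\]
which is also valid when $r=1$. Thus, $\kappa\le(3/2)^{\ell/r}$. Using $\sqrt{k}\le r\le\sqrt{k}+1$, we conclude that
\[2\theta h\le 4\delta(k+1)3^{r-k}(3/2)^{k/r-1}\le 8(k+1)(9/2)^{\sqrt{k}}\,3^{-k}\delta.\]
It remains to let $\theta\to 1$ and $2h\to d_{(k)}$. $\blacksquare$

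\vspace{12pt}
\noindent
{\bf Step 3}. The lower bound holds.

\vspace{12pt}
\noindent
{\bf Proof of Step 3}. Choose $0<\theta<1$ and $0<\eta<2/(3^k-1)$ with $\theta\eta=2\cdot 3^{-k}$. Let $f_i(x_i)$ be the NM utility functions constructed in the proof of Theorem 2 for $\eta_1=...=\eta_k=\eta$ and $\eta_i=0$ for $i>k$. Put $M=\lceil 1/\delta\rceil\le 2/\delta$, and define
\[X_i=(\{0,...,M-1\}\times\{0,1,2\})\cup\{(M,0)\},\]
\[u_i(c_i,x_i)=c_i+3^{-i}x_i,\qquad u_i^*(c_i,x_i)=\frac{c_i+\theta f_i(x_i)}{M}.\]
The sums $\sum_i3^{-i}x_i$ and $\theta\sum_if_i(x_i)$ are nonnegative and less than one. Therefore, $u_i$ and $u_i^*$ represent the same order, and both $v$ and $v^*$ order the states first by $\sum_ic_i$ and then lexicographically by $(x_1,...,x_n)$. Hence, we have an additive environment.

The range of $u_i^*$ lies in $[0,1]$ and contains $0,1/M,...,1$. Thus, it is $\delta$-fine and $R_i=1$. For $i\le k$, the levels with $c_i=0$ give a reversal of size $\theta\eta/M\ge 3^{-k}\delta$. This proves Step 3, and hence Theorem 3. $\blacksquare$

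\subsection{Proof of Theorem 4}
The upper bound is a rounding argument of the Shapley--Folkman type (see Starr (1969)). For each $i\in N$, take $x_i,y_i,z_i,t_i$ as in the definition of $e_i$, and choose $\varepsilon_i\in\{-1,1\}$ so that
\[\varepsilon_i\bigl(u_i^*(y_i)-t_iu_i^*(x_i)-(1-t_i)u_i^*(z_i)\bigr)\ge 0.\]
Define an affine function on $[0,1]^n$ by
\[F(b)=\sum_{i\in N}\varepsilon_i\bigl(u_i(y_i)-b_iu_i(x_i)-(1-b_i)u_i(z_i)\bigr),\]
and define $F^*$ by the same formula with $u_i^*$ in place of $u_i$. For $t=(t_1,...,t_n)$, we have $F(t)=0$, and it suffices to show that $F^*(t)\le\max_iR_i$.

If $b\in\{0,1\}^n$, then by semi-separability and additivity, there are $a,a'\in X$ such that $F(b)=v(a)-v(a')$ and $F^*(b)=v^*(a)-v^*(a')$. Hence, $F$ and $F^*$ have the same sign at every vertex of the cube.

Let $b$ be an extreme point of the polytope $\{b\in[0,1]^n\mid F^*(b)=F^*(t)\}$ at which $F$ attains its minimum over this polytope. Then, $F(b)\le F(t)=0$. At most one coordinate of $b$ lies strictly between $0$ and $1$, because otherwise $b$ could be moved in two opposite directions without changing $F^*$. Move this coordinate, if there is one, to $0$ or $1$ so that $F$ does not increase. We reach a vertex $b'$ with $F(b')\le 0$, and so $F^*(b')\le 0$. Therefore,
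\[F^*(t)=F^*(b)\le F^*(b')+\max_iR_i\le\max_iR_i.\]

For the converse, choose $\theta>0$ with $(1+\theta)\sum_i\gamma_i<1$. On $X=\{0,1,2\}^n$, let $u_i$ take the values $0,\theta\gamma_i,1$ and $u_i^*$ the values $0,(1+\theta)\gamma_i,1$ when $x_i=0,1,2$, respectively. Both sums order the states first by the number of persons with $x_i=2$, and then by the sum of $\gamma_i$ over the persons with $x_i=1$. Hence, we have an additive environment with $R_i=1$.

In the definition of $e_i$, a nonzero value can arise only when $y$ is at the middle level and $x,z$ are at the two extreme levels. The top level then has probability $\theta\gamma_i$, and the value is $(1+\theta)\gamma_i-\theta\gamma_i=\gamma_i$. Thus, $e_i=\gamma_i$.

Finally, with unit weights we have $ke_{(k)}\le\sum_ie_i\le 1$. Taking $\gamma_1=...=\gamma_k$ just below $1/k$ and $\gamma_i=0$ for $i>k$ shows that this bound is sharp. $\blacksquare$

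\section*{References}
\begin{description}
\item{[1]} Alt, F. 1936. \"Uber die Messbarkeit des Nutzens. Zeitschrift f\"ur National\"okonomie 7, 161-169.

\item{[2]} Dyer, J. S., Sarin, R. K. 1979. Group Preference Aggregation Rules Based on Strength of Preference. Manag. Sci. 25, 822-832.

\item{[3]} Dyer, J. S., Sarin, R. K. 1982. Relative Risk Aversion. Manag. Sci. 28, 875-886.

\item{[4]} Erd\H{o}s, P., S\'ark\"ozy, A. 1992. Arithmetic Progressions in Subset Sums. Discrete Math. 102, 249-264.

\item{[5]} Fleurbaey, M., Mongin, P. 2016. The Utilitarian Relevance of the Aggregation Theorem. Am. Econ. J. Microecon. 8(3), 289-306.

\item{[6]} Harsanyi, J. C. 1955. Cardinal Welfare, Individualistic Ethics, and Interpersonal Comparisons of Utility. J. Political Econ. 63, 309-321.

\item{[7]} Harvey, C. M. 1999. Aggregation of Individuals' Preference Intensities into Social Preference Intensity. Soc. Choice Welf. 16, 65-79.

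\item{[8]} Hosoya, Y. 2023. Utilitarian Theorems and Equivalence of Utility Theories. arXiv:2304.09973.

\item{[9]} Korsky, S. 2026. Arithmetic Progression-Free Subset-Sum Sets. arXiv:2606.24139.

\item{[10]} Krantz, D. H., Luce, R. D., Suppes, P., Tversky, A. 1971. Foundations of Measurement, vol. 1. Academic Press, New York.

\item{[11]} Luce, R. D., Raiffa, H. 1957. Games and Decisions. Wiley, New York.

\item{[12]} Narens, L. 1974. Minimal Conditions for Additive Conjoint Measurement and Qualitative Probability. J. Math. Psychol. 11, 404-430.

\item{[13]} Nascimento, L. 2025. On the Stability of Utilitarian Aggregation. arXiv:2504.17061.

\item{[14]} Starr, R. M. 1969. Quasi-Equilibria in Markets with Non-Convex Preferences. Econometrica 37, 25-38.

\item{[15]} Tao, T., Vu, V. 2006. Additive Combinatorics. Cambridge University Press, Cambridge.

\item{[16]} Wakker, P. 1988. The Algebraic versus the Topological Approach to Additive Representations. J. Math. Psychol. 32, 421-435.
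\end{description}

\end{document}
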